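# PAC-Bayesian Certificates for Arbitrary Collective Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds that evaluate a structured predictor from one large example require its output to be insensitive to its input. Without such a condition, the training loss need not resemble the test loss, and the risk cannot be estimated. We show that the loss on a given test input can be certified nonetheless. Suppose the data follow an unknown, weakly coupled Markov random field on a graph of polynomial growth. From one labeled example we impute labels for the test input, and we prove a two-sided PAC-Bayes bound between the imputed loss and the true test loss. Nothing is assumed about the predictors, and the prior may depend arbitrarily on the test input. It follows that a class of binary predictors can be uniformly certified if and only if its set of outputs at each single input has vanishing Rademacher complexity. One can also match the best of subexponentially many candidate labelings, chosen with the test labels in hand. The main tool is a signed substitute for exchangeability, which we construct from a decoder for a topological code.

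## 1 INTRODUCTION

London et al. (2013) proved that one large, weakly dependent example suffices to evaluate a structured predictor, provided the predictor has *collective stability*: changing one input must change the output by a bounded total amount. London et al. (2014) asked how far this condition can be weakened, and allowed it to fail for rare hypotheses and rare inputs. Exact MAP inference, combinatorial decoders and networks with global attention need not satisfy even the weakened form.

Some such condition appears unavoidable. Let every label be $+1$, let $X_1$ be a coin of unknown bias, and let $h$ copy $X_1$ to every node. The losses of $h$ on two examples are independent coin tosses, so its risk cannot be estimated however large the examples are. Yet anyone who has seen the training labels can tell what loss $h$ will incur on a given test input.

We show that this is a general phenomenon. Given one labeled example with $n$ nodes and the input of a second, we impute labels for the second. With probability $1-\delta$, simultaneously for all posteriors $\mathbb Q$,

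$$
\big|\text{test loss}-\text{imputed loss}\big|=\mathrm O\left(\left(\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(4/\delta)}{n}\right)^{1/4-\epsilon}\right).
$$

Here $\epsilon$ can be made arbitrarily small by requiring weaker coupling between nodes, at a level independent of $n$. The prior $\mathbb H$ is a distribution on labelings, and it may be computed from the test input by any procedure. Complexity is therefore measured only by the outputs that a class can produce on the input at hand. How those outputs vary with the input plays no role.

Our contributions are the following.

1. We prove a *signed exchange identity* (Theorem 1). Exchanging a node between two samples of a dependent field changes their joint law. We construct one signed combination of local exchanges, all of which move that node, that nearly preserves every weakly coupled law.
2. We derive the bound above (Theorem 2). It applies, for example, to exact MAP inference over all real weights, with no margin, norm or convexity assumption.
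3. We characterize the classes that can be certified from one example (Theorem 3).
4. The general imputation rule solves an exponentially large convex program. For a single black-box predictor we give a polynomial-time estimator (Theorem 4).

### 1.1 Related Work

The bounds of London et al. (2013, 2014) have order $n^{-1/2}$, up to logarithms, under collective stability. London et al. (2016) place the stability condition on the loss. This covers margin surrogates, which bound the error of MAP inference from one side. Boll and Schnörr (2023) treat data generated by triangular transport, and Keriven and Viegas (2026) treat latent position graphs. Both require bounded differences of the predictor or its loss.

Under Dobrushin's condition, Dagan et al. (2019) proved learnability and Chen et al. (2026) proved optimal uniform convergence, for classifiers that see one node at a time. Ciliberto et al. (2019) exploit locality of the predictor.

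Transductive PAC-Bayes bounds (Derbeko et al., 2004; Catoni, 2007) let the prior depend on the inputs, but only symmetrically in the training and test points. A collective predictor run on the test input breaks that symmetry. To our knowledge, Theorem 2 is new even for independent nodes.

Several ideas in our proofs come from elsewhere. Exchanges between two samples of a field appear in van den Berg (1993) and Houdayer (2001). Their exchanged sets depend on both complete samples, whereas our test labels are hidden. Cancellation by signed mixtures is used in quantum error mitigation (Temme et al., 2017). Our decoder follows the renormalization and "island" arguments of Gács (1986), Harrington (2004), Durand et al. (2012) and Bravyi and Haah (2013).

We also use conditioning on random labels (Montanari, 2008; Raghavendra and Tan, 2012), a minimax reduction to a Bayesian problem (as in Bubeck et al., 2015), and a multiscale combination in the style of Lepski (1990). The guarantee on the imputed labels is a form of multiaccuracy (Hébert-Johnson et al., 2018).

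## 2 PRELIMINARIES

Let $V\subset\mathbb Z^d$ have $n$ nodes. Distances are in $\ell_\infty$, and $B(v,R)$ is the closed ball in $\mathbb Z^d$. Node $v$ carries $Z_v=(X_v,Y_v)\in\mathcal X\times\mathcal Y$. The sets $\mathcal X$ and $\mathcal Y$ and the prediction set $\hat{\mathcal Y}$ are finite, and $k\triangleq|\mathcal Y|$. No bound depends on $|\mathcal X|$ or $|\hat{\mathcal Y}|$. We write $e(y)$ for the point mass at $y$. Constants $C$ depend only on $d$ and may change between statements.

The training example $Z=(X,Y)$ and the test example $Z'=(X',Y')$ are independent draws from $\mathbb P$. Write $\mathbf Z\triangleq(Z,Z')$ and $\mathbf X\triangleq(X,X')$. For a loss $\ell:\mathcal Y\times\hat{\mathcal Y}\to[0,1]$, a labeling $u\in\hat{\mathcal Y}^V$ and distributions $p=(p_v)_{v\in V}$ on $\mathcal Y$, define

$$
L(u,Y')\triangleq\frac1n\sum_v\ell(Y'_v,u_v),\qquad
L(u,p)\triangleq\frac1n\sum_v\mathop{\mathbb E}_{y\sim p_v}\ell(y,u_v).
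$$

An *imputation rule* maps $(\mathbf X,Y)$ to such an array $\hat p$. A *prior* is any map from $\mathbf X$ to a distribution $\mathbb H_{\mathbf X}$ on labelings. A conventional prior on hypotheses $h:\mathcal X^V\to\hat{\mathcal Y}^V$ induces one through $h\mapsto h(X')$, and this map cannot increase KL divergence.

## 3 RANDOM FIELDS

A *clique* is a subset of $V$ of diameter one.

**Definition 1.** A distribution $\mathbb P$ has *coupling at most $\beta$* if

$$
\mathbb P(z)\propto\prod_v\mu_v(z_v)\,\exp\sum_c\varphi_c(z_c),
\qquad \max_v\sum_{c\ni v}\|\varphi_c\|_\infty\le\beta,
$$

where $c$ ranges over cliques and the $\mu_v$ are arbitrary distributions.

All factors are unknown and may differ from node to node, so $\mathbb P$ cannot be estimated from one example. A label may depend on its own input in any way.

The definition covers fields on all graphs of polynomial growth. If every ball of radius $r>1$ in a graph has at most $r^\rho$ nodes, then the graph is a subgraph of $\mathbb Z^d$ with $\ell_\infty$ adjacency, for some $d=\mathrm O(\rho\log\rho)$ (Krauthgamer and Lee, 2007).

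Our assumption is stronger than the mixing condition of London et al. (2014), which alone cannot support a certificate. On a chain, let the $Y_i$ be independent fair signs, with $X_i=Y_iY_{i+1}$ and $X_n=1$. Then $(Z_j)_{j\ge i+2}$ is independent of $(Z_j)_{j\le i}$, so their dependency matrix has $\|\boldsymbol\Theta\|_\infty\le2$. The predictor $h_i(x)=x_1\cdots x_{i-1}$ has test error 0 or 1 according to $Y'_1$, which is independent of everything observed.

## 4 SIGNED EXCHANGES

For $S\subseteq V$, let $\mathbf z^S$ be the pair obtained by exchanging $z_v$ and $z'_v$ for all $v\in S$.

**Definition 2.** An *exchange weight of strength $\alpha$* is a function $r(S)=\exp\sum_cg_c(S\cap c)$ such that:

1. $g_c(\emptyset)=0$, and $g_c(S)=g_c(c\setminus S)$ for $S\subseteq c$;
2. $\sum_{c\ni v}\|g_c\|_\infty\le\alpha$ for every $v$.

Such a weight lies between $e^{-\alpha|S|}$ and $e^{\alpha|S|}$, and strengths add under multiplication. If $\mathbb P$ has coupling at most $\beta$, then

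$$
\mathbb P^2(\mathbf z^S)=r_{\mathbb P,\mathbf z}(S)\,\mathbb P^2(\mathbf z) \tag{1}
$$

for an exchange weight of strength $4\beta$. Indeed, the factors $\mu_v$ are unaffected, and exchanging complementary parts of a clique produces the same two patterns.

The weight in (1) is unknown, but it can be cancelled. On the chain $\{1,\dots,n\}$, let $\rho_j$ be the weight of separating $j$ from $j+1$. Then

$$
\tfrac12\big[r(\{1\})+r(\{1,2\})+r(\{1,2,3\})-r(\{1,3\})\big]
=\tfrac12(\rho_1+\rho_2+\rho_3-\rho_1\rho_2\rho_3)=1+\mathrm O(\alpha^2),
$$

although all four sets contain node 1. The next theorem achieves this to every order and in every dimension, at a cost only exponential in the order. It is proved in Appendix A.

**Theorem 1.** *For every $i\in V$ and $s\in\{1,2,4,\dots\}$ there are a family $\mathcal S_i$ of sets and real coefficients $c_{i,S}$ such that:*

1. *each $S\in\mathcal S_i$ satisfies $i\in S\subseteq V\cap B(i,3s^3)$ and $|S|\le Cs$;*
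2. *$\sum_{S\in\mathcal S_i}(1+|c_{i,S}|)\le C^s$;*
3. *every exchange weight $r$ of strength $\alpha\le1/C$ satisfies*

$$
\Big|\sum_{S\in\mathcal S_i}c_{i,S}\,r(S)-1\Big|\le(C\alpha)^{s/2}.
$$

We apply the theorem with $\alpha=8\beta$. We write $\eta$ for the error bound in item 3, and

$$
R\triangleq3s^3,\qquad M\triangleq(2R+1)^d,\qquad
N\triangleq\max_i\sum_{S\in\mathcal S_i}(1+|c_{i,S}|)e^{8\beta|S|}.
$$

After enlarging $C$, we have $\eta\le(C\beta)^{s/2}$ and $M,N\le C^s$.

## 5 STATISTICAL TOOLS

Let $\mathbb M$ be a *mixture*: draw $\mathbb P$ at random from finitely many fields of coupling at most $\beta$, then draw $\mathbf Z\sim\mathbb P^2$. A mixture may have strong long-range dependence. Even so, distant information that says little about a training label also says little about the corresponding test label.

For $A\subseteq V$, let $\mathbf X/A$ record the unordered pair $\{X_v,X'_v\}$ at nodes within distance $R$ of $A$, and the ordered pair elsewhere. Fix a node $i$ and sets $A,\Gamma,\Sigma$ at distance more than $2R$ from $i$. Put

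$$
W\triangleq(\mathbf X/A,\,Y_\Gamma),\qquad F\triangleq Y'_\Sigma .
$$

An exchange $S\in\mathcal S_i$ maps a value $w$ of $W$ to a value $w^S$, and leaves $F$ unchanged. Define

$$
g(w,f)\triangleq\big\|\mathbb M(Y_i\mid w,f)-\mathbb M(Y_i\mid w)\big\|_1,
$$

and define $g'$ in the same way with $Y'_i$ in place of $Y_i$.

**Lemma 1.** *Whenever $\mathbb M(w,f)>0$,*

$$
g'(w,f)\le2\eta+N\max_{S\in\mathcal S_i}g(w^S,f).
$$

Conditional probabilities are ratios, so the linear identity of Theorem 1 does not apply to them directly. The proof, in Appendix B.1, clears the denominators by using two posterior samples.

## 6 PAC-BAYES BOUNDS

We first outline the argument, which is given in Appendix B. By the minimax theorem it suffices to treat a known mixture. If some random test labels were revealed, no labeling of low complexity could correlate with the remaining residuals. If many more training labels are revealed, those test labels say little about a further training label. By Lemma 1 they then say little about a further test label, so they were not needed. Finally, forgetting the order of the inputs on random balls makes this reasoning valid under exponentially rare changes of measure.

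**Theorem 2.** *There is $C=C(d)$ such that the following holds. Fix $\epsilon\in(0,1/4)$, an integer $K\ge1$ and a prior $\mathbb H$, and let*

$$
\Delta_K\triangleq Ck\,(K/n)^{1/4-\epsilon}.
$$

*There is an imputation rule $\hat p$ such that every $\mathbb P$ with coupling at most $C^{-1/\epsilon}$ satisfies*

$$
\mathop{\mathbb E}_{\mathbf Z\sim\mathbb P^2}\ \mathop{\mathbb E}_{u\sim\mathbb H_{\mathbf X}}
\exp\Big(\frac K{\Delta_K}\big|L(u,Y')-L(u,\hat p)\big|\Big)\le2e^K. \tag{2}
$$

*Hence, with probability at least $1-\delta$, simultaneously for all posteriors $\mathbb Q$,*

$$
\mathop{\mathbb E}_{u\sim\mathbb Q}\big|L(u,Y')-L(u,\hat p)\big|
\le\Delta_K\left(1+\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H_{\mathbf X})+\ln(2/\delta)}K\right). \tag{3}
$$

To obtain the bound in the introduction, apply (3) for each $K\in\{1,2,4,\dots\}$ with failure probability $\delta/(2K)$. Evaluate $\mathbb Q$ with the rule for the smallest $K\ge D_{\mathrm{KL}}(\mathbb Q\|\mathbb H_{\mathbf X})+\ln(4/\delta)$. The error is then at most $3\Delta_K$.

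The certificate thus converges whenever the complexity is $\mathrm o(n)$. No larger range is possible: with independent fair labels, a labeling that agrees with $Y'$ noticeably more often than chance costs $\mathrm O(n)$ bits.

## 7 EXAMPLES

Proofs for Sections 7.2 and 7.3 are in Appendix C. For a class $\mathcal H$, let $\mathcal H(x)\triangleq\{h(x):h\in\mathcal H\}$.

### 7.1 Reranking and Exact MAP Inference

Taking $\mathbb H_{\mathbf X}$ uniform on $\mathcal H(X')$ in (3) gives the following.

**Corollary 1.** *In the setting of Theorem 2, let $K\ge\ln(2\max_x|\mathcal H(x)|/\delta)$. With probability at least $1-\delta$, every $h\in\mathcal H$ has test loss within $2\Delta_K$ of its imputed loss. A minimizer $\hat h$ of the imputed loss then satisfies*

$$
L(\hat h(X'),Y')\le\min_{h\in\mathcal H}L(h(X'),Y')+4\Delta_K .
$$

The comparator is chosen after the test labels are seen. Thus, if any procedure proposes $e^{\mathrm o(n)}$ labelings of the test input, one training example suffices to select among them almost as well as an oracle.

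For instance, let $h_{\mathbf w}(x)$ maximize $\langle\mathbf w,\mathbf f(x,y)\rangle$ over any feasible set of labelings, with ties broken by a fixed order. Suppose $\mathbf f$ takes values in $\{0,\dots,b\}^m$, as it does for counts of clique templates. For fixed $x$, an output is determined by its feature vector, so $|\mathcal H(x)|\le(b+1)^m$. Corollary 1 then covers all $\mathbf w\in\mathbb R^m$ at once, with $K=\lceil m\ln(b+1)+\ln(2/\delta)\rceil$. The graph used by the predictor need not be related to that of the data.

### 7.2 Which Classes Can Be Certified

Let $\mathcal Y=\hat{\mathcal Y}=\{\pm1\}$ with the 0-1 loss. With $\xi$ a vector of independent fair signs, define

$$
\mathfrak R(\mathcal H)\triangleq\max_x\ \mathop{\mathbb E}_\xi\max_{u\in\mathcal H(x)}\frac{\langle\xi,u\rangle}n,
\qquad
\mathfrak E(\mathcal H)\triangleq\inf_{\hat L}\sup_{\mathbb P}\ \mathbb E\max_{h\in\mathcal H}\big|L(h(X'),Y')-\hat L(h)\big|.
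$$

The infimum is over all estimators computed from $(\mathbf X,Y)$. The supremum is over the fields allowed by Theorem 2 with $\epsilon=1/20$.

**Theorem 3.** *For every class $\mathcal H$,*

$$
\tfrac12\,\mathfrak R(\mathcal H)\le\mathfrak E(\mathcal H)\le C\big(\mathfrak R(\mathcal H)^{1/3}+n^{-1/5}\big).
$$

As $n\to\infty$, uniform certification is therefore possible exactly when $\mathfrak R(\mathcal H)\to0$. This is the classical criterion for local classifiers and independent data. It holds unchanged for collective predictors, and it never compares outputs on two different inputs.

### 7.3 An Efficient Estimator for a Black Box

Call the $2n$ variables $Z_v,Z'_v$ *slots*. An exchange moves slots between the training and test positions. Given $h$, an integer $T$ and a step size $\lambda$, proceed as follows.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and set $\mathbf Z_0=\mathbf Z$. For $t=1,\dots,\tau$, draw $i_t\in V$ and $S_t\in\mathcal S_{i_t}$ uniformly, and set $\mathbf Z_t=\mathbf Z_{t-1}^{S_t}$.
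2. Run $h$ on the test input $x'$ of each $\mathbf Z_t$. Let $u_t$ assign the vector $\ell(\cdot,h_v(x'))$ to the slot in test position at each $v$, and zero to the other slots.
3. Let $p$ assign the uniform distribution to every slot. For $t=\tau,\dots,1$, let $b$ be the slot in test position at $i_t$ in $\mathbf Z_t$. Update
$$
p\leftarrow p+\lambda\,|\mathcal S_{i_t}|\,c_{i_t,S_t}\,\big\langle u_t(b),\,e(Y_{i_t})-p(b)\big\rangle\,u_t,
$$
and project each slot's vector onto the simplex.
4. Return $\hat L=\frac1n\sum_b\langle u_0(b),p(b)\rangle$.

The procedure uses only the inputs and the training labels.

**Theorem 4.** *Let $\epsilon\in(0,1/4)$ and $T\le n^{1/3}$. For suitable $s$ and $\lambda$, the estimator runs in polynomial time with at most $T$ calls to $h$. For every $h$ and every $\mathbb P$ with coupling at most $C^{-1/\epsilon}$,*

$$
\mathbb E\big(\hat L-L(h(X'),Y')\big)^2\le Ck\,T^{-1/2+2\epsilon}.
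$$

## 8 CONCLUSION

Without collective stability, the training loss can be useless as an estimate of the risk. For weakly coupled fields, one example still suffices to certify the loss on the input at hand. What governs this is the complexity of the available outputs.

Several questions remain open. We do not know whether the exponent $1/4-\epsilon$ can be raised to $1/2$. Our coupling threshold is very small, and we have not tried to optimize it. Theorem 1 uses polynomial growth and does not cover expanders. We also have no efficient rule for exponentially many candidates.

## A PROOF OF THEOREM 1

Notation introduced here is local to this appendix. Fix $i$ and write $s=2^J$. Put

$$
q\triangleq19^d+2^{3^d},\qquad\Lambda\triangleq3^{q3^d},\qquad\zeta\triangleq2\alpha q^3.
$$

We take $\alpha$ small enough that $\zeta\le\Lambda^{-4}$.

### A.1 Reduction to a Parity Problem

A *bond* is a clique of even size. Each node lies in at most $q$ bonds. For a set $T$ of bonds, let $\partial T$ be their symmetric difference. Write $\chi_A(S)\triangleq(-1)^{|A\cap S|}$.

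The symmetry of $g_c$ makes its odd Fourier coefficients vanish. Since $g_c(\emptyset)=0$, we have $\ln r=\sum_e\theta_e(\chi_e-1)$, where the sum is over bonds and $|\theta_e|\le\alpha$. Hence

$$
r=\prod_e(1-p_e+p_e\chi_e),\qquad p_e\triangleq\tfrac12(1-\exp(-2\theta_e)),\qquad|p_e|\le2\alpha .
$$

Given coefficients $c_S$, put $\psi(A)\triangleq\sum_Sc_S\chi_A(S)$. Then

$$
\sum_Sc_Sr(S)=\sum_T\psi(\partial T)\prod_{e\in T}p_e\prod_{e\notin T}(1-p_e). \tag{4}
$$

Every function of $T$ has a unique expansion $f(T)=\sum_{T'\subseteq T}\hat f(T')$. For a set $\omega$ of bonds, let

$$
\|f\|_\omega\triangleq\sum_{T'\subseteq\omega}|\hat f(T')|.
$$

This seminorm is submultiplicative, and it is zero if $f$ vanishes on all subsets of $\omega$. By Möbius inversion, a function of $b$ bits that is bounded by 1 has coefficients of absolute sum at most $3^b$.

Let $\omega$ contain each bond independently with probability $2\alpha$. The signed average in (4) sends $f$ to $\sum_{T'}\hat f(T')\prod_{e\in T'}p_e$. Therefore

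$$
\Big|\sum_Sc_Sr(S)-1\Big|\le\mathbb E\,\|\psi\circ\partial-1\|_\omega . \tag{5}
$$

Let $\sigma(T)\triangleq(-1)^{\mathbb 1\{i\in\partial T\}}$. Requiring every $S$ to contain $i$ means that $\psi(\partial T)$ is $\sigma(T)$ times a function of $\partial T\setminus\{i\}$. We must therefore recover $\sigma(T)$ from $\partial T\setminus\{i\}$ by a local polynomial with small coefficients.

### A.2 The Decoder

An *island* of a set $A\subset\mathbb Z^d$ is a nonempty subset of diameter at most 2 whose distance from the rest of $A$ exceeds 2. An island containing $x$ must equal $A\cap B(x,2)$. Thus islands are disjoint, and whether $x$ lies in one depends only on $A\cap B(x,4)$. If $x\in A$ lies in no island, then $A\cap B(x,4)$ has two points at distance at least 3, since otherwise that set would be an island.

Let $\pi(x)\triangleq\lfloor x/7\rfloor$ coordinatewise, and let $i_j\triangleq\pi^j(i)$. Set $A^0\triangleq\partial T\setminus\{i\}$. To form $A^{j+1}$, delete the islands of $A^j$ that have even size. Then include $y$ when the cell $\pi^{-1}(y)$ holds an odd number of the remaining points. The output is

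$$
D\triangleq(-1)^{|A^J\cap B(i_J,1)|}.
$$

The level-$(j+1)$ bit $\mathbb 1\{y\in A^{j+1}\}$ depends only on the level-$j$ bits within distance 4 of its cell. There are at most $q$ of these.

To track the decoder for all $T\subseteq\omega$ at once, let $U^0$ be the union of the bonds in $\omega$. To form $U^{j+1}$, delete *all* islands of $U^j$, take the 2-neighborhood of what remains, and apply $\pi$. Put $\Omega^j\triangleq U^j\cup B(i_j,1)$.

**Lemma 2.** *For $T\subseteq\omega$ we have $A^j\subseteq\Omega^j$ for all $j$. If also $U^J\cap B(i_J,2)=\emptyset$, then $D=\sigma$.*

*Proof.* Say that $\Omega$ *explains* a set if that set is a symmetric difference of adjacent pairs in $\Omega$. Let $E^j=\{i_j\}$ if $i\in\partial T$, and $E^j=\emptyset$ otherwise. We claim that $\Omega^j$ explains $A^j\triangle E^j$. For $j=0$, split each bond of $T$ into pairs.

Assume the claim for $j$. Let $I$ be an island of $U^j$ at distance more than 2 from $B(i_j,1)$. No explaining pair leaves $I$, so $A^j\cap I$ is even. It is either empty or an island of $A^j$, so the decoder deletes it.

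Remove all such $I$ from $\Omega^j$, and call the result $\Omega^\circ$. Then $\Omega^\circ$ explains $(A^j\cap\Omega^\circ)\triangle E^j$. Every other deleted island is an even subset of some $B(x,2)$ with $x\in\Omega^\circ$, and that ball explains it. So the 2-neighborhood of $\Omega^\circ$ explains the symmetric difference of $E^j$ and the remaining points.

The map $\pi$ sends an adjacent pair to an adjacent pair or to a doubled point. Hence the image of this neighborhood explains $A^{j+1}\triangle E^{j+1}$. Each point of $\Omega^\circ$ is a non-island point of $U^j$ or lies in $B(i_j,5)$. Since $\pi(B(i_j,7))\subseteq B(i_{j+1},1)$, the image lies in $\Omega^{j+1}$. This proves the claim, and with it the inclusion $A^j\subseteq\Omega^j$.

If $U^J$ misses $B(i_J,2)$, then no explaining pair leaves $B(i_J,1)$. So $|A^J\cap B(i_J,1)|\equiv|E^J|\pmod 2$. ∎

**Lemma 3.** *For every point $y$ and every finite set $Q$,*

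$$
\Pr\{y\in U^j\}\le\zeta^{2^j},\qquad
\Pr\{Q\subseteq\Omega^j\}\le\zeta^{2^j(|Q|/3^d-1)_+}.
$$

*Proof.* The event $y\in U^{j+1}$ depends only on the part of $U^j$ within distance 6 of the cell of $y$, a region of $19^d$ points. By induction, the event $y\in U^j$ depends only on bonds $e$ with $\pi^j(e)\subseteq B(y,1)$. Such events are therefore mutually independent for points at pairwise distance at least 3.

If $y\in U^{j+1}$, then the region above contains two points of $U^j$ at distance at least 3. So $P_j\triangleq\sup_y\Pr\{y\in U^j\}$ satisfies $P_{j+1}\le q^2P_j^2$. Since $P_0\le2\alpha q$, we get $q^2P_j\le\zeta^{2^j}$.

For the second bound, some residue class modulo 3 contains at least $|Q|/3^d-1$ points of $Q\setminus B(i_j,1)$. Apply independence to these points. ∎

### A.3 Controlling the Coefficients

A *level-$j$ monomial* is $a^j_Q\triangleq\mathbb 1\{Q\subseteq A^j\}$, viewed as a function of $T$. By Lemma 2, $\|a^j_Q\|_\omega=0$ unless $Q\subseteq\Omega^j$.

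**Lemma 4.** *For all $j$ and $Q$, $\big(\mathbb E\|a^j_Q\|_\omega^2\big)^{1/2}\le\Lambda^{j+1}$.*

*Proof.* Let $\gamma_j\triangleq\sum_{l=0}^j2^{-l-2}<1/2$. We prove the stronger bound in $L^{1/\gamma_j}$. Lemma 3 and $\zeta\le\Lambda^{-4}$ give

$$
3^{q|Q|}\,\Pr\{Q\subseteq\Omega^j\}^{2^{-j-2}}\le\Lambda. \tag{6}
$$

The monomial $a^0_Q$ depends on at most $q|Q|$ bonds. So $\|a^0_Q\|_\omega\le3^{q|Q|}\mathbb 1\{Q\subseteq\Omega^0\}$, and (6) settles $j=0$.

For $j\ge1$, expand $a^j_Q=\sum_{Q'}b_{Q'}a^{j-1}_{Q'}$, where $\sum|b_{Q'}|\le3^{q|Q|}$. Then

$$
\|a^j_Q\|_\omega\le\mathbb 1\{Q\subseteq\Omega^j\}\sum_{Q'}|b_{Q'}|\,\|a^{j-1}_{Q'}\|_\omega .
$$

Apply Hölder's inequality with $\gamma_j=2^{-j-2}+\gamma_{j-1}$, then (6) and the induction hypothesis. ∎

The function $D$ is a polynomial in $3^d$ level-$J$ bits, with coefficients of absolute sum at most $\Lambda$. Also $\|\sigma\|_\omega\le\Lambda$. Lemmas 2–4 and the Cauchy–Schwarz inequality give

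$$
\mathbb E\|D-\sigma\|_\omega\le(5^d\zeta^s)^{1/2}(\Lambda^{J+2}+\Lambda). \tag{7}
$$

### A.4 Truncation

Let $m_j\triangleq3^d(1+2^{J-j})$. Start from $D$. For $j=J,\dots,1$, expand each level-$j$ monomial in level-$(j-1)$ monomials, and discard those of degree above $m_{j-1}$. Call the final polynomial $\tilde D$.

Step $j$ multiplies the absolute sum of the coefficients by at most $3^{qm_j}=\Lambda^{1+2^{J-j}}$. This sum therefore never exceeds $\Lambda^{J+s}\le\Lambda^{2s}$.

A discarded monomial $a^j_Q$ has $\Pr\{Q\subseteq\Omega^j\}\le\zeta^s$ by Lemma 3. By Lemma 4 and Cauchy–Schwarz, its expected seminorm is at most $\Lambda^{J+1}\zeta^{s/2}$. Hence

$$
\mathbb E\|\tilde D-D\|_\omega\le J\Lambda^{2s+J+1}\zeta^{s/2}. \tag{8}
$$

The polynomial $\tilde D$ has integer coefficients, so it has at most $\Lambda^{2s}$ monomials. Its degree is at most $2\cdot3^ds$. Its variables are indexed by points $v$ with $\pi^J(v)\in B(i_J,2)$, which lie within $3\cdot7^J\le3s^3$ of $i$. Variables outside $V\setminus\{i\}$ are identically zero, and we drop them.

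Define $\psi(A)\triangleq\chi_A(\{i\})\,\tilde D(A\setminus\{i\})$. For $Q\subseteq V\setminus\{i\}$,

$$
\chi_A(\{i\})\,\mathbb 1\{Q\subseteq A\}=2^{-|Q|}\sum_{S\subseteq Q}(-1)^{|S|}\chi_A(S\cup\{i\}).
$$

Expanding each monomial in this way gives sets and coefficients that satisfy items 1 and 2. Finally, $\psi\circ\partial-1=\sigma\,(\tilde D-\sigma)$. By (5), (7) and (8), the error in item 3 is at most $C^s\zeta^{s/2}$, which is at most $(C\alpha)^{s/2}$ for a larger $C$. ∎

## B PROOFS OF THE PAC-BAYES BOUNDS

### B.1 Proof of Lemma 1

Draw $(\mathbb P,\mathbf Z)$ from $\mathbb M(\cdot\mid w,f)$. Independently draw $(\tilde{\mathbb P},\tilde{\mathbf Z})$ from $\mathbb M(\cdot\mid w)$. Let $r$ and $\tilde r$ be their weights in (1). An exchange $S\in\mathcal S_i$ moves the test label at $i$ into the training position, so

$$
\mathbb E\,r(S)=\frac{\mathbb M(w^S,f)}{\mathbb M(w,f)},\qquad
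\mathbb E\big[r(S)\,e(Y'_i)\big]=\mathbb E[r(S)]\ \mathbb M(Y_i\mid w^S,f).
$$

The same identities hold for the second sample with $f$ omitted. Put $\xi\triangleq e(Y'_i)-e(\tilde Y'_i)$. By independence,

$$
\big\|\mathbb E[r(S)\tilde r(S)\,\xi]\big\|_1=\mathbb E[r(S)\tilde r(S)]\,g(w^S,f)\le e^{8\beta|S|}g(w^S,f).
$$

The product $r\tilde r$ is an exchange weight of strength $8\beta$. Hence $\sum_Sc_{i,S}\,r(S)\tilde r(S)$ is always within $\eta$ of 1. Since $\|\xi\|_1\le2$,

$$
g'(w,f)=\|\mathbb E\xi\|_1\le2\eta+\sum_S|c_{i,S}|\,e^{8\beta|S|}g(w^S,f).\qquad∎
$$

### B.2 Reduction to a Mixture

Inequality (3) follows from (2) by Markov's inequality and the Donsker–Varadhan formula

$$
\ln\mathbb E_\mu e^\phi=\sup_{\mu'}\{\mathbb E_{\mu'}\phi-D_{\mathrm{KL}}(\mu'\|\mu)\}.
$$

To prove (2), replace a labeling by its array of loss vectors, multiplied by one fair sign. From now on $u_v\in[-1,1]^k$, and

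$$
G\triangleq\frac1n\sum_v\langle u_v,\,e(Y'_v)-\hat p_v\rangle .
$$

Since $e^{|a|}\le e^a+e^{-a}$, it suffices to achieve $\mathbb E\exp(KG/\Delta_K)\le e^K$.

Imputation rules form a compact convex set, on which this expectation is convex and continuous. Suppose that for every mixture some rule achieves the bound. The minimax theorem then gives one rule for any finite set of fields, and compactness gives one rule for all fields.

So fix a mixture $\mathbb M$, extended by drawing $u\sim\mathbb H_{\mathbf X}$. By the Donsker–Varadhan formula, it suffices to find $\hat p$ such that every law $\mathbb T$ of $(\mathbf Z,u)$ with $\kappa\triangleq D_{\mathrm{KL}}(\mathbb T\|\mathbb M)<\infty$ satisfies

$$
\mathbb E_{\mathbb T}\,G\le\Delta_K\,(1+\kappa/K). \tag{9}
$$

### B.3 The Rule

Split $V$ into at most $M$ residue classes modulo $2R+1$. Fix a class of size $\nu$, and put $x_0\triangleq(K/\nu)^{1/4}$. If $\nu<2^{15}K$, impute arbitrarily. Each node of the class then contributes at most $2=\mathrm O(x_0)$ to $nG$.

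Otherwise let $J$ be the largest integer with $8^Jx_0\le1$, and define

$$
m\triangleq\lfloor\nu/4\rfloor,\quad t_j\triangleq16^jK,\quad\tau_j\triangleq4^j\lceil\sqrt{K\nu}\,\rceil,\quad x_j\triangleq8^jx_0,\quad\rho_j\triangleq2\eta+2Nx_j .
$$

Then $t_J\le\nu(K/\nu)^{2/3}$ and $2\tau_J\le4\nu(K/\nu)^{1/3}$, and both are at most $\nu/8\le m$. Also $\rho_{J+1}>2$.

Independently of the data, draw from the class a uniformly random target $i$ and three disjoint ordered lists of $m$ other nodes. Take initial segments of these lists, with independent uniform lengths:

- $\Gamma$ from the first list, with $0\le|\Gamma|<m$;
- $A_j$ from the second, with $0\le|A_j|<t_j$, for $0\le j\le J$;
- $\Sigma_j$ from the third, with $\tau_j\le|\Sigma_j|<2\tau_j$, for $0\le j\le J$.

The sets $\Sigma_j$ increase with $j$. They are used only in the analysis.

Let $p_j\triangleq\mathbb M(Y'_i\mid\mathbf X/A_j,Y_\Gamma)$, and let $\bar p_{J+1}$ be uniform. For $j=J,\dots,0$, let $\bar p_j$ be the Euclidean projection of $p_j$ onto the ball of radius $\rho_{j+1}$ about $\bar p_{j+1}$. It lies on the segment between these two points, so it is a distribution. Finally, let $\hat p_v$ be the average of $\bar p_0$ over the auxiliary randomness, given $i=v$.

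### B.4 Accuracy at One Scale

Probabilities are now taken under $\mathbb T$ and the auxiliary randomness. Let

$$
o_j\triangleq\mathbb T(Y'_i\mid\mathbf X,u,Y_\Gamma,Y'_{\Sigma_j}).
$$

**Lemma 5.** *For $0\le j\le J$,*

$$
\Pr\{\|o_j-p_j\|_1>\rho_j\}\le C\,(1+\kappa/K)(M+N)(1+\ln k)\,16^{-j}.
$$

*Proof.* Drop the index $j$, and use $W,F,g,g'$ from Section 5.

We use one telescoping observation repeatedly. Adding $i$ to one of $A,\Gamma,\Sigma$ produces uniformly random disjoint sets, with that size increased by one. So if a function $\Phi(A,\Gamma,\Sigma)$ takes values in $[0,b]$, its expected change has absolute value at most $b/t$, $b/m$ or $b/\tau$, respectively.

*Step 1: comparing $o$ with the mixture.* Consider the reference law that draws $(W,F)$ from $\mathbb M$, then $\mathbf X$ uniformly among the values consistent with $\mathbf X/A$, and then $u\sim\mathbb H_{\mathbf X}$. Pointwise, it is at least $2^{-Mt}$ times the $\mathbb M$-law of $(\mathbf X,u,Y_\Gamma,F)$. The divergence of the $\mathbb T$-law from it therefore lies in $[0,\kappa+Mt]$.

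By the chain rule, adding $i$ to $\Sigma$ increases this divergence by $\mathbb E\,D_{\mathrm{KL}}(o\,\|\,\mathbb M(Y'_i\mid W,F))$. Telescoping and Pinsker's inequality give

$$
\mathbb E\,\|o-\mathbb M(Y'_i\mid W,F)\|_1^2\le2(\kappa+Mt)/\tau. \tag{10}
$$

*Step 2: the training side.* Define

$$
\Phi_1\triangleq D_{\mathrm{KL}}(\mathbb T_{W,F}\|\mathbb M_{W,F})\le\kappa,\qquad
\Phi_2\triangleq D_{\mathrm{KL}}(\mathbb T_{W,F}\|\mathbb M_W\otimes\mathrm{Unif})\le\kappa+2\tau\ln k .
$$

Adding $i$ to $\Gamma$ increases $\Phi_1$ by the expected divergence of $\mathbb T(Y_i\mid W,F)$ from $\mathbb M(Y_i\mid W,F)$. It increases $\Phi_2$ by the expected divergence of the same distribution from $\mathbb M(Y_i\mid W)$. Telescoping, Pinsker's inequality and the triangle inequality give

$$
\mathbb E\,g^2\le8(\kappa+\tau\ln k)/m. \tag{11}
$$

*Step 3: transfer to the test side.* Fix the auxiliary randomness. Let $\mathbb T^\circ$ draw $(\mathbf X/(A\cup\{i\}),Y_\Gamma,F)$ from $\mathbb T$, and then draw $W$ from its conditional law under $\mathbb M$. By the chain rule,

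$$
\kappa^\circ\triangleq D_{\mathrm{KL}}(\mathbb T_{W,F}\|\mathbb T^\circ)
$$

is the decrease in $\Phi_1$ when $i$ is added to $A$. So $\mathbb E\kappa^\circ\le\kappa/t$.

An exchange $S\in\mathcal S_i$ does not alter $\mathbf X/(A\cup\{i\})$. By (1), it follows that $\mathbb T^\circ(w,f)\le e^{4\beta|S|}\,\mathbb T^\circ(w^S,f)$. Lemma 1 and a union bound over $S$ now give

$$
\mathbb T^\circ\{g'>2\eta+Nx\}\le N\,\mathbb T^\circ\{g>x\}.
$$

Squared Hellinger distance is at most KL divergence, so $(\sqrt{\mathbb T(E)}-\sqrt{\mathbb T^\circ(E)})^2\le\kappa^\circ$ for every event $E$ determined by $(W,F)$. Each of these two probabilities is thus at most twice the other plus $2\kappa^\circ$. Using this on both sides and averaging,

$$
\Pr\{g'>2\eta+Nx\}\le4N\Pr\{g>x\}+6N\kappa/t. \tag{12}
$$

*Conclusion.* We have $\|o-p\|_1\le\|o-\mathbb M(Y'_i\mid W,F)\|_1+g'$. By (10)–(12) and Markov's inequality, the probability in the lemma is at most

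$$
\frac{2(\kappa+Mt)}{\tau x^2}+\frac{32N(\kappa+\tau\ln k)}{mx^2}+\frac{6N\kappa}t .
$$

Our parameters satisfy $K\le\min(t,\tau)$, $t/(\tau x^2)\le16^{-j}$, $\tau/(mx^2)\le16\cdot16^{-j}$ and $K/t=16^{-j}$. The lemma follows. ∎

### B.5 Combining the Scales

Norms in this subsection are Euclidean. Put $a_j\triangleq\mathbb E(\|o_j-\bar p_j\|-\rho_j)_+$ and $a_{J+1}\triangleq0$. Let $o^*_j$ be the projection of $o_j$ onto the ball that defines $\bar p_j$.

For $j<J$, the vector $o_j$ is the conditional expectation of $o_{j+1}$ given information that determines $\bar p_{j+1}$. Jensen's inequality therefore gives $\mathbb E\|o_j-o^*_j\|\le a_{j+1}$. This also holds for $j=J$, since $\rho_{J+1}>2$.

Projection is nonexpansive, so $\|o^*_j-\bar p_j\|\le\min(2\rho_{j+1},\|o_j-p_j\|)$. Hence

$$
a_j\le a_{j+1}+2\rho_{j+1}\Pr\{\|o_j-p_j\|>\rho_j\}.
$$

The radii grow at most like $8^j$, while the probabilities in Lemma 5 decay like $16^{-j}$. Summing over $j$,

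$$
\mathbb E\|o_0-\bar p_0\|\le\rho_0+a_0\le C(1+\kappa/K)(M+N)(1+\ln k)(\eta+Nx_0).
$$

The average contribution of a node in the class is

$$
\mathbb E\langle u_i,e(Y'_i)-\bar p_0\rangle=\mathbb E\langle u_i,o_0-\bar p_0\rangle\le\sqrt k\ \mathbb E\|o_0-\bar p_0\|.
$$

Now average over the classes with weights $\nu/n$. By concavity, the average of $x_0$ is at most $(MK/n)^{1/4}$. Recall that $M,N\le C^s$ and $\eta\le(C\beta)^{s/2}$. For some $C_1=C_1(d)\ge2$ we obtain

$$
\mathbb E_{\mathbb T}G\le k\,(1+\kappa/K)\Big[(C_1\beta)^{s/2}+C_1^s\,z^{1/4}\Big],\qquad z\triangleq K/n. \tag{13}
$$

The theorem is trivial for $z>1$. Otherwise, let $s$ be the least power of two with $C_1^{2s}>z^{-\epsilon}$. Then $C_1^s\le C_1z^{-\epsilon}$. If $\beta\le C_1^{-1-1/\epsilon}$, then also $(C_1\beta)^{s/2}\le z^{1/4}$. The bracket in (13) is thus at most $2C_1z^{1/4-\epsilon}$. This proves (9) and Theorem 2. ∎

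## C PROOFS FOR THE EXAMPLES

### C.1 Proof of Theorem 3

For the lower bound, let the input be constant, equal to a maximizer $x$ in the definition of $\mathfrak R$. Let the labels be independent fair signs. This field has coupling zero. The labels $Y'$ are independent of $\hat L$ and have the same law as $-Y'$. By the triangle inequality, the expected maximal error is at least

$$
\tfrac12\,\mathbb E\max_h|L(h(x),Y')-L(h(x),-Y')|\ge\tfrac12\mathfrak R .
$$

For the upper bound we use Sudakov minoration for random signs (Talagrand, 2014). It states that if $\mathcal N\subseteq[-1,1]^n$ has pairwise Euclidean distances at least $a$, then

$$
\mathbb E\max_{u\in\mathcal N}\langle\xi,u\rangle\ge c\min\big(a\sqrt{\ln|\mathcal N|},\,a^2\big)
$$

for a universal $c>0$.

Let $\gamma\triangleq\mathfrak R^{1/3}$. We may assume $\mathfrak R<c^{3/2}$, since otherwise the bound is trivial. Let $\mathcal N(x)$ be a maximal subset of $\mathcal H(x)$ with pairwise Hamming distances above $\gamma n$. Minoration with $a=\sqrt{\gamma n}$ gives $\ln|\mathcal N(x)|\le n\mathfrak R^{5/3}/c^2$. If $\mathfrak R=0$, this holds because $\mathcal H(x)$ is a singleton.

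Apply (2) with the uniform prior on $\mathcal N(X')$ and $K=\lceil n\mathfrak R^{5/3}/c^2+\ln2\rceil$. By Jensen's inequality, the expected maximal error over $\mathcal N(X')$ is at most $2\Delta_K$. Passing to $\mathcal H(X')$ adds at most $2\gamma$. With $\epsilon=1/20$, the total is $\mathrm O(\mathfrak R^{1/3}+n^{-1/5})$. ∎

### C.2 Proof of Theorem 4

The label $Y_{i_t}$ used in step 3 is the true label of slot $b$ unless $i_t\in S_1\cup\dots\cup S_{t-1}$. This happens for some $t$ with probability at most $T^2M/n$. At that cost, we may analyze the version that always uses the true label of $b$.

Let $\nu(i,S)$ be the law of one draw in step 1, and put

$$
\rho(\mathbf z)\triangleq\sum_{i,S}\nu(i,S)\,r_{\mathbb P,\mathbf z}(S).
$$

Then $1/N\le\rho\le N$, and $\mathbb E\rho(\mathbf Z)=1$ by (1). An exchange in $\mathcal S_i$ affects only terms whose node is within $2R+1$ of $i$. It therefore changes $\rho$ by at most $\theta\triangleq N(4R+3)^d/n$.

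Define an *ideal chain* that starts from $\mathbb P^2$. From $\mathbf z$ it selects $(i,S)$ with probability $\nu(i,S)\,r_{\mathbb P,\mathbf z}(S)/\rho(\mathbf z)$ and moves to $\mathbf z^S$. Compare its first $\tau$ steps with the reversed path $\mathbf Z_\tau,\dots,\mathbf Z_0$, recording the selected pairs in both.

By (1) the weights telescope, so the likelihood ratio of the reversed path to the ideal one is $\prod_{t=1}^\tau\rho(\mathbf Z_t)$. Their KL divergence is thus at most

$$
\sum_{t=1}^\tau\mathbb E[\rho(\mathbf Z_t)-1]\le T^2\theta,
$$

and their total variation distance is at most $T\sqrt\theta$.

It remains to run step 3 along the ideal chain. Give arrays on slots the inner product $\frac1n\sum_b\langle\cdot,\cdot\rangle$, and let $y$ be the array of point masses at the true labels. Then $\|y-p\|^2\le4$ and $\|u\|^2\le k$, where $u$ is the loss array of the current state. The current estimation error is $\mathcal E\triangleq\langle u,y-p\rangle\in[-1,1]$.

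The update adds $\lambda\xi u$ to $p$, for a scalar $\xi$ with $|\xi|\le N^2$. By Theorem 1, the conditional mean of $\xi$ is $(\mathcal E+\eta')/\rho$ with $|\eta'|\le\eta$. Projection does not increase the distance to $y$. So the expected change in $\|y-p\|^2$ is at most

$$
-2\lambda\mathcal E^2/N+2\lambda N\eta+\lambda^2N^4k .
$$

Sum over $T$ steps and take $\lambda=2/(N^2\sqrt{kT})$. At a uniformly random time,

$$
\mathbb E\,\mathcal E^2\le N^2\eta+2N^3\sqrt{k/T}.
$$

Add the two earlier errors, $T^2M/n$ and $T\sqrt\theta$, and use $T\le n^{1/3}$. The mean squared error is at most $k[(C\beta)^{s/2}+C^sT^{-1/2}]$. Choosing $s$ as after (13), with $z=T^{-2}$, gives the stated bound. Since $s=\mathrm O(1+\ln T)$, the construction in Appendix A takes time $2^{\mathrm O(s)}=\mathrm{poly}(T)$ per node. ∎
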